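# Rate-Optimal Threshold Estimation in Heterogeneous Panel Data with Interactive Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a threshold can be estimated in a panel with unit-specific slopes, interactive fixed effects and serially correlated errors. Let $n$ units share the threshold, and let $S$ be $T$ times the sum of their squared threshold effects. The minimax rate is $\min\{1,(S+n)/S^2\}$. It is attained by a modified Common Correlated Effects estimator, which subtracts from the explained sum of squares its value for time-reversed outcomes. We obtain the limit distribution and feasible confidence sets with no restriction on the relative size of $N$ and $T$. For this estimator, the threshold limit theorems of Barassi, Karavias and Zhu hold without either of their rate conditions. Their common-threshold theorem also extends from effects of order $T^{-\alpha}$ with $\alpha<1/2$ to every $\alpha>0$ with $NT^{2-4\alpha}\to\infty$, and this range cannot be enlarged. For $\alpha>1/2$, least squares can be inconsistent.

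*Keywords:* Panel Data; Threshold Regression; Interactive Fixed Effects; Incidental Parameters; Minimax Rate.

## 1. Introduction

Threshold models describe relationships that change when an observed variable, such as debt or trade openness, passes a critical level. Only observations near that level are informative about its exact position, so a single time series often locates it poorly. This is a main reason for using panels, as in Hansen (1999). Pooling matters most when each unit's regime change is too small to be seen in its own data.

Heterogeneity makes this case difficult, because each added unit brings new coefficients to estimate. Barassi, Karavias and Zhu (2023), henceforth BKZ, provide the asymptotic theory for threshold panels with heterogeneous slopes and interactive fixed effects (IFE). They use the Common Correlated Effects (CCE) method of Pesaran (2006). For threshold effects of order $T^{-\alpha}$, their Theorems 4 and 6 show that unit-specific and common thresholds are estimated at rates $T^{1-2\alpha}$ and $NT^{1-2\alpha}$, with the limit law of Hansen (2000). These theorems require

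$$\alpha<1/2,\qquad T^{\alpha}/\sqrt N\to0,\qquad \sqrt T/N\to0. \tag{1}$$

The first condition makes the effects detectable unit by unit. The other two exclude long panels with a moderate number of units.

This paper replaces (1) by one condition, which is also necessary. First, we construct an estimator with error of order $(S+n)/S^2$ whenever this quantity tends to zero, and we prove a matching lower bound. Second, we derive its limit distribution. For $\alpha<1/2$ it coincides with that of BKZ, including the constant. For a common threshold, a second variance component appears at $\alpha=1/2$. For $\alpha>1/2$ this component dominates and the rate becomes $NT^{2-4\alpha}$. One confidence set is valid in all three cases. Third, we obtain the mean group limit of BKZ without its rate condition.

Two biases have to be removed. The first arises because a fitted threshold term explains some noise in every unit. Under serial correlation the amount depends on the candidate threshold, and it accumulates over units. We cancel it exactly by repeating the fit with the outcome series reversed in time. This works because a stationary scalar series and its reversal have the same covariance matrix. That symmetry is classical (Cantoni and Butler, 1976), and Ciganovic et al. (2026) use time reversal for cross-fitting. To our knowledge, its use for debiasing a threshold criterion is new. The second bias comes from estimating the factors. Here we borrow the device of instrumenting one group's cross-section averages by another's, developed for linear panels by Kaddoura (2026); see also Juodis and Sarafidis (2022). We discard redundant averages in the spirit of Juodis (2022).

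Among threshold papers, BKZ is the closest to this one. Chudik et al. (2017) apply a related heterogeneous model. Miao et al. (2020) and Ditzen et al. (2026) allow for IFE with homogeneous coefficients, so the number of threshold effects to be estimated stays fixed. The other close literature concerns common break dates (Bai, 2010; Baltagi et al., 2016). Korostelev and Lepski (2008) and Reale et al. (2027) give minimax analyses of Gaussian mean breaks. Wang and Shao (2023) debias a quadratic criterion by deleting its diagonal, and obtain the analogue of the rate $S^2/n$ for mean breaks in serially independent data. The form of that rate and the idea of debiasing are therefore not ours. Deleting the diagonal, however, does not centre the criterion under serial correlation, and their model has neither regressors nor factors.

Section 2 presents the model and Section 3 the estimator. Section 4 lists the assumptions, and Section 5 gives the main results. Section 6 applies them to the two models of BKZ, and Section 7 concludes. The Appendix contains all proofs.

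## 2. A Heterogeneous Threshold Model

For units $i=1,\dots,N$ and periods $t=1,\dots,T$ we observe the $K\times1$ regressors

$$x_{it}=\Pi_{0,i}+\Pi_i'f_t+\xi_{it},$$

where $f_t$ contains $m$ unobserved factors and $m$ is unknown. A known set $\mathcal G$ of $n$ units shares a threshold $\gamma^0$:

$$y_{it}=\beta_{0,i}+\beta_i'x_{it}+\delta_i'w_{it}\mathbb I\{q_{it}\le\gamma^0\}+\lambda_i'f_t+\varepsilon_{it},\qquad i\in\mathcal G. \tag{2}$$

Here $q_{it}$ is an entry of $x_{it}$, and $w_{it}$ is a subvector of $(1,x_{it}')'$. Taking $\mathcal G=\{i\}$ for each unit in turn gives the fully heterogeneous model of BKZ. Taking $n=N$ gives their semi-homogeneous model. Sums over $i$ run over $\mathcal G$ unless stated otherwise.

The difficulty of the problem is measured by

$$d_i=\sqrt T\delta_i,\qquad S=\sum_i\|d_i\|^2,\qquad \rho=\frac{S+n}{S^2}.$$

Note that $\rho\to0$ if and only if $S/\sqrt n\to\infty$. The effects may differ in sign and in order of magnitude, and some may be zero.

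## 3. Estimation

Let $y_i$, $X_i$, $\varepsilon_i$ and $F$ stack the observations over time, and let $\iota$ be a vector of ones. For an interval $I$ of length $|I|$, let $W_i(I)$ have rows $w_{it}'\mathbb I\{q_{it}\in I\}$, and put $W_i(\gamma)=W_i((-\infty,\gamma])$. Let $J$ be the $T\times T$ permutation matrix that reverses time. We write $\|A\|$ for the Frobenius norm and $\|A\|_T=\|A\|/\sqrt T$.

Split the $N$ units at random into three folds of nearly equal size. In each fold, compute the cross-section average $\bar X$ of the regressors. Set $\hat F=\bar X\hat B$, where $\hat B$ holds those orthonormal eigenvectors of the sample covariance matrix of $\bar X$ whose eigenvalues exceed $N^{-1/2}$.

For unit $i$, label the other two folds 1 and 2 in cyclic order, and define

$$Z_{ik}=(\iota,X_i,\hat F_k,JX_i,J\hat F_k),\qquad \Phi_i(\gamma)=(Z_{i2}'Z_{i1})^{-1}Z_{i2}'W_i(\gamma),$$

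$$\tilde W_i(\gamma)=W_i(\gamma)-Z_{i1}\Phi_i(\gamma),\qquad \hat\Omega_i(\gamma)=T^{-1}\tilde W_i(\gamma)'\tilde W_i(\gamma).$$

Let $P_i(\gamma)$ be the orthogonal projection on the columns of $\tilde W_i(\gamma)$. By construction $P_i(\gamma)Z_{i2}=0$.

When $N$ is much larger than $T$, a few units can have nearly singular designs. Fix a large constant $\kappa$, and let $\Gamma$ be the parameter space. Put $\chi_i=1$ if

$$\|Z_{i1}\|_T,\quad \|Z_{i2}\|_T,\quad \|(Z_{i2}'Z_{i1}/T)^{-1}\|,\quad \sup_{\gamma\in\Gamma}\|\hat\Omega_i(\gamma)^{-1}\|$$

all exist and are at most $\kappa$. Otherwise put $\chi_i=0$ and omit the unit. The estimator $\hat\gamma$ is any maximizer over $\Gamma$ of the step function

$$L(\gamma)=\sum_i\chi_i\left\{\|P_i(\gamma)y_i\|^2-\|P_i(\gamma)Jy_i\|^2\right\}. \tag{3}$$

The first term is an explained sum of squares, and the second is its bias correction. Indeed, $\Sigma_i=E(\varepsilon_i\varepsilon_i')$ is a symmetric Toeplitz matrix, so $J\Sigma_iJ=\Sigma_i$. For every $T$ and $\gamma$, therefore,

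$$\operatorname{tr}\left[\{P_i(\gamma)-JP_i(\gamma)J\}\Sigma_i\right]=0. \tag{4}$$

The signal survives because the regime at date $t$ is, for most $t$, nearly independent of the data at date $T+1-t$.

Finally, let $\tilde\theta_i$ be the coefficients on $X_i$ and $W_i(\hat\gamma)$ in the regression of $y_i$ on $(Z_{i2},W_i(\hat\gamma))$ with instruments $(Z_{i1},W_i(\hat\gamma))$. It estimates $\theta_i=(\beta_i',\delta_i')'$. The mean group estimator is $\tilde\theta=\sum_i\chi_i\tilde\theta_i/\sum_i\chi_i$.

## 4. Assumptions

Limits are taken along any sequence with $\min(N,T)\to\infty$. The set $\mathcal G$, the coefficients and the idiosyncratic distributions may change along the sequence. The dimensions, the law of the factors, the interval $\Gamma$ and the positive constants $c,C$ do not.

**Assumption 1** (Common Factors). The process $f_t$ is strictly stationary and strongly mixing, with $E\|f_t\|^4<\infty$ and $\operatorname{Var}(f_t)>0$.

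**Assumption 2** (Loadings and Effects). The norms of $\Pi_{0,i}$, $\Pi_i$, $\lambda_i$ and $\delta_i$ are at most $C$. The average $\bar\Pi=N^{-1}\sum_{i=1}^N\Pi_i$ satisfies $\bar\Pi\bar\Pi'\ge cI_m$.

**Assumption 3** (Regressors and Errors). i) $\xi_{it}=\sum_{l\ge0}G_{il}\psi_{i,t-l}$ and $\varepsilon_{it}=\sum_{l\ge0}a_{il}\varsigma_{i,t-l}$, where $\|G_{il}\|+|a_{il}|\le\bar a_l$ for a fixed summable sequence $\bar a_l$. ii) The innovations are i.i.d. over $t$ with mean zero, $E\|\psi_{it}\|^4\le C$, $E\varsigma_{it}^2=1$ and $E|\varsigma_{it}|^{2p}\le C$ for some fixed $p\in(2,4]$. iii) The sequences $f$, $\psi_i$ and $\varsigma_i$, $i\le N$, are mutually independent.

**Assumption 4** (Continuous Threshold Variable). The entry $\upsilon_{it}$ of $G_{i0}\psi_{it}$ that corresponds to $q_{it}$ has a density $p_i$, and $E(1+\|\psi_{it}\|^4\mid\upsilon_{it}=u)p_i(u)\le C$. For each monomial $M$ of degree zero, one or two, the function $u\mapsto E(M(\psi_{it})\mid\upsilon_{it}=u)p_i(u)$ is $C$-Lipschitz.

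Let $w^\perp_{it}(\gamma)$ be the residual from the population regression of $w_{it}\mathbb I\{q_{it}\le\gamma\}$ on $(1,x_{it},f_t)$. Put $\Omega_i(\gamma,\gamma')=E[w^\perp_{it}(\gamma)w^\perp_{it}(\gamma')']$ and $\Omega_i=\Omega_i(\gamma^0,\gamma^0)$, and define

$$R_i(\gamma)=\Omega_i-\Omega_i(\gamma^0,\gamma)\Omega_i(\gamma,\gamma)^{-1}\Omega_i(\gamma,\gamma^0).$$

**Assumption 5** (Identification). i) $\Gamma$ is a compact interval, and $\gamma^0\in\Gamma$ is at distance at least $c$ from its endpoints. ii) The eigenvalues of $\operatorname{Var}((x_{it}',f_t')')$ and of $\Omega_i(\gamma,\gamma)$, $\gamma\in\Gamma$, are at least $c$. iii) $\sum_id_i'R_i(\gamma)d_i\ge cS|\gamma-\gamma^0|$ on $\Gamma$.

The limit distribution involves $\sigma_i^2=E\varepsilon_{it}^2$ and

$$D_i=\frac{\partial}{\partial\gamma}E[w_{it}w_{it}'\mathbb I\{q_{it}\le\gamma\}]\Big|_{\gamma=\gamma^0},$$

$$\Psi_i=\Omega_i^{-1}\Big\{\sum_{l\in\mathbb Z}E(\varepsilon_{i0}\varepsilon_{il})\,E[w^\perp_{i0}(\gamma^0)w^\perp_{il}(\gamma^0)']\Big\}\Omega_i^{-1}.$$

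The matrix $\Psi_i$ is the usual sandwich variance for estimating $d_i$ when $\gamma^0$ and the factors are known.

**Assumption 6** (Shrinking Effects). $\bar\delta=\max_i\|\delta_i\|\to0$, $\sigma_i^2\ge c$ and $\operatorname{tr}(D_i\Psi_i)\ge c$.

Assumptions 2 and 3 are uniform versions of the rank and linear process conditions H.2–H.4 of BKZ. In particular, the stationarity and exogeneity of the errors, on which the correction relies, are also imposed there. Beyond their conditions, we require strictly stationary and mixing factors, slightly more than four error moments, and Assumption 4. No mixing rate is needed, and Assumption 4 holds for Gaussian innovations with $\operatorname{Var}(\upsilon_{it})\ge c$. These primitive conditions replace their high-level moment and limit conditions, so the two sets of assumptions are not nested.

Assumption 5 iii) is a population version of their H.6 and S.5, required only on average and in the directions $\delta_i$. Assumption 6 is used only for distribution theory.

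Throughout, $\kappa$ is fixed and exceeds a constant determined by Assumptions 1–5.

## 5. Asymptotic Theory

Theorems 1 and 2 establish the optimal rate. Theorem 3 gives the limit distribution, and Theorem 4 makes it feasible.

**Theorem 1.** *Under Assumptions 1–5, if $S/\sqrt n\to\infty$, then $\hat\gamma-\gamma^0=O_p(\rho)$.*

The theorem covers fixed as well as shrinking effects. Because the parameters may drift, it holds uniformly over models satisfying the assumptions with given constants. In $\rho=1/S+n/S^2$, the first term is the familiar threshold rate. The second is the cost of not knowing the $n$ threshold effects. The next theorem shows that neither can be avoided.

**Theorem 2.** *Let Assumptions 1–4 hold with i.i.d. standard normal errors and $\beta_{0,i}=0$, $\beta_i=0$, $\lambda_i=0$. Let $\delta_i=\pm\{S/(nT)\}^{1/2}e$, where $e$ is a known unit vector and the signs are unknown. There is $c_0>0$ such that, for all $N,T,n,S$ and all $\gamma_1,\gamma_2\in\Gamma$ at distance $h=c_0\min(1,\rho)$, every estimator $\check\gamma$ satisfies*

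$$\max_{\gamma^0\in\{\gamma_1,\gamma_2\}}\ \max_{\text{signs}}\ \mathbb P(|\check\gamma-\gamma^0|\ge h/2)\ge1/4.$$

*This remains true if the factors are observed.*

Assumption 5 does not depend on the signs, and it holds, for example, for the regressors of Proposition 1 below. The minimax rate is therefore $\min(1,\rho)$, and uniformly consistent estimation is possible exactly when $S/\sqrt n\to\infty$. The bound concerns unrestricted heterogeneity. It does not rule out faster rates when the effects share a common direction.

Now define

$$\mathcal D=\sum_id_i'D_id_i,\qquad \mathcal V=\sum_i\sigma_i^2\left\{d_i'D_id_i+2\operatorname{tr}(D_i\Psi_i)\right\}.$$

For a two-sided standard Brownian motion $B$, let $\zeta$ and $\Xi$ be the maximizer and the maximum of $2B(s)-|s|$. Then $\mathbb P(\Xi\le x)=(1-e^{-x/2})^2$ for $x\ge0$ (Hansen, 2000).

**Theorem 3.** *Under Assumptions 1–6, if $S/\sqrt n\to\infty$, then*

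$$\frac{\mathcal D^2}{\mathcal V}(\hat\gamma-\gamma^0)\xrightarrow{d}\zeta,\qquad \frac{\mathcal D}{\mathcal V}\{L(\hat\gamma)-L(\gamma^0)\}\xrightarrow{d}\Xi.$$

The trace term in $\mathcal V$ is negligible when $S/n\to\infty$, so the correction then has no first-order cost. Its factor 2 comes from the reversed fit. We do not claim that this constant is optimal when $S=O(n)$.

For inference, we estimate $\mathcal D$ by the slope of the criterion. With $\hat S=\max_\Gamma L-\min_\Gamma L$ and $\hat h=(\hat S+n)^{1/2}/\hat S$, let

$$\hat{\mathcal D}=\frac{2L(\hat\gamma)-L(\hat\gamma-\hat h)-L(\hat\gamma+\hat h)}{2\hat h},$$

where the arguments are truncated to $\Gamma$.

To estimate $\mathcal V$, divide $\Gamma$ into $\lceil T^{1/4}\rceil$ equal cells, and let $\hat I$ be the cell containing $\hat\gamma$. Put

$$\hat D_i=\frac{W_i(\hat I)'W_i(\hat I)}{T|\hat I|},\qquad \hat d_i=T^{-1/2}\hat\Omega_i(\hat\gamma)^{-1}\tilde W_i(\hat\gamma)'y_i.$$

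Define $\hat d_i^*$ in the same way from $Jy_i$. Let $\hat\sigma_i^2$ be the mean squared residual from regressing $y_i$ on $Z_{i2}$, and set

$$\hat{\mathcal V}=\sum_i\chi_i\hat\sigma_i^2\left(\hat d_i'\hat D_i\hat d_i+\hat d_i^{*\prime}\hat D_i\hat d_i^*\right).$$

**Theorem 4.** *Under the conditions of Theorem 3, $\hat{\mathcal D}/\mathcal D\xrightarrow{p}1$ and $\hat{\mathcal V}/\mathcal V\xrightarrow{p}1$. Hence, for $a\in(0,1)$, the set*

$$\left\{\gamma\in\Gamma:\ (\hat{\mathcal D}/\hat{\mathcal V})\{L(\hat\gamma)-L(\gamma)\}\le-2\log(1-\sqrt{1-a})\right\}$$

*contains $\gamma^0$ with probability tending to $1-a$.*

This set requires neither a long-run variance estimator nor knowledge of the order of $S/n$.

## 6. The Fully Heterogeneous and Semi-Homogeneous Models

Let $\delta_i=C_{0,i}T^{-\alpha}$ with bounded $C_{0,i}$ and $\alpha>0$. Suppose that the averages over $\mathcal G$ of $C_{0,i}'D_iC_{0,i}$, $\sigma_i^2C_{0,i}'D_iC_{0,i}$ and $2\sigma_i^2\operatorname{tr}(D_i\Psi_i)$ have positive limits $D$, $V$ and $U$. Substitution in Theorem 3 gives the following.

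**Corollary 1.** *Let Assumptions 1–6 hold.*

*i) If $n=1$ and $\alpha<1/2$, then $T^{1-2\alpha}(\hat\gamma-\gamma^0)\xrightarrow{d}(V/D^2)\zeta$.*

*ii) If $n=N$, then*

$$\begin{aligned}
NT^{1-2\alpha}(\hat\gamma-\gamma^0)&\xrightarrow{d}(V/D^2)\,\zeta &&\text{if }\alpha<1/2,\\
N(\hat\gamma-\gamma^0)&\xrightarrow{d}\{(V+U)/D^2\}\,\zeta &&\text{if }\alpha=1/2,\\
NT^{2-4\alpha}(\hat\gamma-\gamma^0)&\xrightarrow{d}(U/D^2)\,\zeta &&\text{if }\alpha>1/2\text{ and }NT^{2-4\alpha}\to\infty.
\end{aligned}$$

Part i) and the first line of part ii) are the conclusions of Theorems 4 and 6(iv) of BKZ, now with $N$ allowed to diverge arbitrarily slowly. The other two lines lie outside their range. The effects now need only be large relative to $T^{-1/2}N^{-1/4}$, instead of $T^{-1/2}$. By Theorem 2, this boundary is sharp.

A change of estimator is needed for this extension.

**Proposition 1.** *Let $n=N$, $\Gamma=[1,2]$ and $w_{it}=q_{it}=x_{it}=f_t+\xi_{it}$, where $f_t$ and the $\xi_{it}$ are independent centred Gaussian AR(1) processes with coefficient $1/2$ and variance $1/2$. Let $\varepsilon_{it}=\varsigma_{it}+\varsigma_{i,t-1}/2$ be Gaussian, $\beta_{0,i}=\lambda_i=0$, and $\delta_i=T^{-\alpha}$ with $\alpha>1/2$. Then Assumptions 1–6 hold for each fixed $\gamma^0\in(1,2)$, but the pooled least squares CCE estimator of BKZ is inconsistent for all but finitely many such $\gamma^0$.*

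For instance, with $\alpha=3/4$ and $N=T^2$, least squares is inconsistent while $\hat\gamma$ converges at rate $T$.

The last result concerns the slopes. Let $\bar\theta=\sum_i\chi_i\theta_i/\sum_i\chi_i$.

**Theorem 5.** *i) Under the conditions of Theorem 1, $n^{-1}\sum_i\chi_i\xrightarrow{p}1$ and*

$$\tilde\theta-\bar\theta=O_p\big((1+\rho\sqrt S)/\sqrt{nT}\big).$$

*ii) Let $n=N$ and $0\le\alpha<1/2$. Let $(\beta_i',C_{0,i}')'$ be i.i.d. with a fixed law and covariance matrix $\Sigma_v$, independent of the factors and innovations, with $E\|C_{0,i}\|^2>0$. Suppose that Assumptions 1–5 hold conditionally on these coefficients with probability tending to one. Then*

$$\sqrt N\operatorname{diag}(I,T^\alpha I)(\tilde\theta-E\theta_i)\xrightarrow{d}N(0,\Sigma_v).$$

Part ii) is the conclusion of Theorem 7(i) of BKZ without the condition $T^\alpha/\sqrt N\to0$.

## 7. Conclusion

A threshold shared by $n$ heterogeneous units can be estimated at rate $(S+n)/S^2$ and no faster. Neither IFE nor unknown stationary serial correlation changes this rate, whatever the relative size of $N$ and $T$. The same estimator and confidence set apply whether or not the effects are detectable in individual units.

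Several questions remain. These include the best constant for weak effects, an exact correction when the error variance depends on the regressors, and the finite-sample choice of $\kappa$, which we have not studied.

## Appendix: Proofs

### A.1 Preliminaries

Write $t^*=T+1-t$ and $I_h=[\gamma^0-h,\gamma^0+h]$ for $0<h\le C$. Candidate thresholds always lie in $\Gamma$. A superscript 0 denotes the value at $\gamma^0$, and $\Delta$ denotes the value at $\gamma$ minus that at $\gamma^0$. A function of $\gamma$ evaluated at an interval means its increment over that interval.

Constants may depend on $\kappa$. The symbols $O(\cdot)$ and $o(\cdot)$ denote nonrandom bounds that are uniform in $i$, $t$ and $h$. Take $\bar a_0\ge1$ and $\bar a_l=0$ for $l<0$, and put $\bar c_l=\sum_j\bar a_j\bar a_{j+|l|}$. This sequence is summable and dominates the error autocovariances.

We use two published inequalities.

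**(W)** Whittle (1960). For independent centred variables with bounded moments of order $s\ge2$, a linear form has $L^s$ norm at most a constant times the Euclidean norm of its coefficients. With bounded moments of order $2s$, the same holds for a centred quadratic form.

The moving average operators have norm at most $\sum\bar a_l$. Hence, for fixed vectors $v,v_i$ and matrices $M_i$,

$$\Big\|\sum_iv_i'\varepsilon_i\Big\|_{L^4}^2\le C\sum_i\|v_i\|^2,\qquad \Big\|\sum_i(\varepsilon_i'M_i\varepsilon_i-\operatorname{tr}M_i\Sigma_i)\Big\|_{L^p}^2\le C\sum_i\|M_i\|^2.$$

Likewise $\|v'\bar\xi_k\|_{L^4}\le C\|v\|/\sqrt N$, where $\bar\xi_k$ is the $T\times K$ average of the $\xi_i$ in fold $k$.

**(M)** Móricz (1976, Theorem 1). Suppose the increments of a finite partial sum process satisfy $E|X(I)|^s\le\nu(I)^{s/2}$ for all intervals $I$, with $s>2$ and $\nu$ superadditive. Then $E\sup_{I'\subset I}|X(I')|^s\le C_s\nu(I)^{s/2}$.

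We apply (M) conditionally on the relevant $q_{it}$, which are the only jump points of our processes.

A fold average $\bar\Pi_k$ of the loadings equals $\bar\Pi+O_p(N^{-1/2})$. We may therefore condition on a split for which $\bar\Pi_k\bar\Pi_k'\ge cI_m/2$ in every fold. Let $\mathcal E$ be the event that $\|\bar\xi_k\|_T\le N^{-3/8}$ in every fold, $\|F\|_T\le C$, and the sample covariance matrix of $f_t$ is at least $\operatorname{Var}(f_t)/2$. Markov's inequality and the ergodic theorem give $\mathbb P(\mathcal E)\to1$.

On $\mathcal E$, for large $N$, the sample covariance matrix of $\bar X_k$ has $m$ eigenvalues bounded away from zero, and the rest are at most $N^{-3/4}$. Thus $\hat B_k$ has $m$ columns and $\bar\Pi_k\hat B_k$ has a bounded inverse. Up to a bounded intercept,

$$\hat F_k=(F+\bar\xi_kC_k)\bar\Pi_k\hat B_k,\qquad C_k=\hat B_k(\bar\Pi_k\hat B_k)^{-1}=O(1).$$

We henceforth replace $\hat F_k$ by $F+\bar\xi_kC_k$. This leaves $\tilde W_i$ and $\tilde\theta_i$ unchanged, and alters the bounds defining $\chi_i$ only by constant factors.

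Put

$$g_i=W_i^0\delta_i,\qquad u_i=-\bar\xi_2C_2\lambda_i,\qquad A_i=\chi_i(P_i-JP_iJ),\qquad \ell_i=\chi_iT^{-1/2}\tilde W_i^0(\hat\Omega_i^0)^{-1}.$$

The vector $y_i-g_i-u_i-\varepsilon_i$ lies in the column space of $Z_{i2}$. This space is invariant under $J$ and annihilated by $P_i$. On $\mathcal E$ we thus have $\Delta L=\mathcal S+\mathcal N+\mathcal R$, where

$$\mathcal S=\sum_ig_i'\Delta A_ig_i,\qquad \mathcal N=\sum_i(2g_i+\varepsilon_i)'\Delta A_i\varepsilon_i,\qquad \mathcal R=\sum_i(2g_i+2\varepsilon_i+u_i)'\Delta A_iu_i.$$

Upper bounds on sums over $i$ are proved for one fold at a time and then added. For the fold under consideration, let $\mathcal H$ be generated by $f$ and the $\psi_j$ of the other two folds. Let $\mathcal F$ be generated by $f$ and all $\psi_j$ outside fold 2, and let $\mathcal X$ be generated by $f$ and all $\psi_j$.

### A.2 The design near the threshold

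The relevant windows can be much shorter than $1/T$, so that most units have no observation in them. The next two lemmas hold for intervals of any length.

Let $E_t$ integrate over $\psi_{it}$ alone, holding the factors and all other innovations fixed. Assumption 4 gives

$$E_t[(1+\|\psi_{it}\|^4)\mathbb I\{q_{it}\in I\}]\le C|I|. \tag{5}$$

Applying (5) at the later date and then at the earlier one gives

$$E[\|w_{is}\|\|w_{it}\|\mathbb I\{q_{is}\in I,\ q_{it}\in I\}]\le C|I|^2,\qquad s\ne t. \tag{6}$$

Define the weights

$$\omega_{it}^2=\sum_{s\in\{t,t^*\}}\left(1+\|f_s\|^2+\|x_{is}\|^2+N\|\bar\xi_{1s}\|^2+N\|\bar\xi_{2s}\|^2\right).$$

**Lemma 1.** *There are random measures $\mu_i$ and variables $\Lambda_i\ge1$, determined by $\mathcal H$ and $\psi_i$, such that*

$$T^{-1}\sum_{t,s=1}^T\bar c_{t-s}\omega_{is}^2\mathbb I\{q_{it}\in I\}\le C\mu_i(I),\qquad \mu_i(I)\le|I|\Lambda_i+\tilde\mu_i(I).$$

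*Here $E\Lambda_i^2\le C$, $E(\tilde\mu_i(I)\mid\mathcal H)=0$ and $E(\tilde\mu_i(I)^2\mid\mathcal H)\le|I|\Lambda_0/T$, where $\Lambda_0$ does not depend on $I$ and $E\Lambda_0\le C$. In particular,*

$$E\mu_i(I)\le C|I|,\qquad E\mu_i(I)^2\le C(|I|^2+|I|/T). \tag{7}$$

*Proof.* Drop $i$. We have $\|x_s\|^2\le C(1+\|f_s\|^2+\sum_j\bar a_{s-j}\|\psi_j\|^2)$. Therefore

$$\sum_s\bar c_{t-s}\omega_s^2\le\phi_t+\sum_jc_{tj}\|\psi_j\|^2,\qquad c_{tj}=C\sum_{s=1}^T\bar c_{t-s}(\bar a_{s-j}+\bar a_{s^*-j}),$$

where $\phi_t\ge1+\|f_t\|^2$ is $\mathcal H$-measurable and $E\phi_t^2\le C$. The array $c_{tj}$ has bounded row and column sums. Define

$$\pi_t=\phi_t+\sum_{j\ne t}c_{tj}\|\psi_j\|^2,\qquad Y_t=(1+\|\psi_t\|^2)\mathbb I\{q_t\in I\},\qquad \mu(I)=T^{-1}\sum_t\pi_tY_t.$$

The first inequality follows. By (5), the second holds with $\Lambda_i=CT^{-1}\sum_t\pi_t$ and $\tilde\mu(I)=T^{-1}\sum_t\pi_t\bar Y_t$, where $\bar Y_t=Y_t-E_tY_t$.

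Since $\pi_t$ does not involve $\psi_t$, the summands are conditionally centred and $E(\pi_t^2\bar Y_t^2\mid\mathcal H)\le C|I|\phi_t^2$. For $s<t$, the product $\pi_s\bar Y_s\pi_t$ involves $\psi_t$ only through the term $c_{st}\|\psi_t\|^2$ of $\pi_s$. Hence

$$|E(\pi_s\bar Y_s\pi_t\bar Y_t\mid\mathcal H)|=c_{st}\left|E\{\bar Y_s\pi_tE_t(\|\psi_t\|^2\bar Y_t)\mid\mathcal H\}\right|\le Cc_{st}|I|\phi_t.$$

Summing proves the claim with $\Lambda_0=CT^{-1}\sum_t\phi_t^2$. ∎

**Lemma 2.** *There are variables $\eta_i\in[N^{-1/4},1]$, determined by $f$ and $\psi_i$, with $\max_iE\eta_i\to0$ and the following properties.*

*(a) On $\mathcal E\cap\{\eta_i<1\}$ we have $\chi_i=1$, and for all $\gamma\in\Gamma$ the following matrices have norm at most $\eta_i$:*

$$\hat\Omega_i(\gamma)-\Omega_i(\gamma,\gamma),\quad T^{-1}\tilde W_i(\gamma)'W_i^0-\Omega_i(\gamma,\gamma^0),\quad T^{-1}\tilde W_i(\gamma)'JW_i^0,\quad \ell_i'\Sigma_i\ell_i-\Psi_i.$$

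*(b) $E(\mu_i(I)\eta_i\mid\mathcal H)\le|I|\varrho_i$, where $\varrho_i$ does not depend on $I$ and $\max_iE\varrho_i\to0$.*

*(c) On $\mathcal E$, for $I\subset I_h$,*

$$T^{-1}W_i(I)'W_i(I)=|I|D_i+O(|I|\Lambda_i(\eta_i+h))+\mathcal M_i(I),$$

*where the $\mathcal M_i(I)$ are centred, uncorrelated across $i$, and $E\|\mathcal M_i(I)\|^2\le C|I|/T$.*

*Proof.* Put $x_{it}^-=x_{it}-G_{i0}\psi_{it}$. By Assumption 4,

$$E_t[w_{it}w_{it}'\mathbb I\{q_{it}\in I\}]=\int_I\varphi_i(\gamma,x_{it}^-)\,d\gamma.$$

Here $\varphi_i(\gamma,x)$ is a quadratic polynomial in $x$ whose coefficients are bounded Lipschitz functions of $\gamma$ minus the $q$-entry of $x$. Thus $\|\varphi_i(\gamma,x)\|\le C(1+\|x\|^2)$, $E\varphi_i(\gamma^0,x_{it}^-)=D_i$, and

$$\|\varphi_i(\gamma,x)-\varphi_i(\tilde\gamma,\tilde x)\|\le C(1+\|\tilde x\|^2)(|\gamma-\tilde\gamma|+\|x-\tilde x\|)+C\|x-\tilde x\|^2. \tag{8}$$

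Add $T^{-1}\sum_t\varphi_i(\gamma^0,x_{it}^-)-D_i$ to the list in (a) as a fifth matrix.

*Step 1: a law of large numbers.* Let $\mathbf x_t=(f_t,x_{it},x_{it}^-)$, and let $\mathbf x^\dagger$ be an independent copy of $\mathbf x_0$. Let $\mathsf d_{iM}$ be the quadratic Wasserstein distance between the empirical law of $(\mathbf x_t,\dots,\mathbf x_{t-M},\mathbf x_{t^*})$, $1\le t\le T$, and the law of $(\mathbf x_0,\dots,\mathbf x_{-M},\mathbf x^\dagger)$. We claim that, for fixed $M$, $\mathsf d_{iM}\to0$ in probability uniformly in $i$.

Truncating the moving averages at a large fixed lag changes both characteristic functions at a given point by a uniformly small amount in $L^2$. The truncated process is strongly mixing uniformly in $i$. For any fixed gap, all but $O(T)$ pairs $(s,t)$ have $s,t,s^*,t^*$ separated by more than that gap. The mixing inequality for bounded variables then factorizes the terms in the mean square error of the empirical characteristic function, up to an error that vanishes as the gap grows. So this mean square error tends to zero at each point, uniformly in $i$.

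The Gaussian-weighted $L^2$ distance between characteristic functions metrizes weak convergence. The laws with fourth moment below a given bound form a compact set in the Wasserstein metric, so the two metrics are uniformly equivalent on that set. The empirical fourth moments have bounded expectation, and the claim follows.

*Step 2: continuity.* Suppose $\mathsf d_{iM}\le e'\le1$, and couple the two laws optimally. Since $q_{it}$ has a bounded density, corresponding threshold indicators differ with probability at most $Ce'^{2/3}$, uniformly in $\gamma$. Consider a monomial of degree at most two times at most two such indicators. By Cauchy–Schwarz and the population fourth moments, its sample and population means differ by at most $Ce'^{1/3}$.

Under the population law, the Gram matrix of $(1,x_0,f_0,x^\dagger,f^\dagger)$ is uniformly nonsingular. The regression of $w_0\mathbb I\{q_0\le\gamma\}$ on these variables has zero coefficients on $(x^\dagger,f^\dagger)$. So on $\mathcal E$, for small $e'$ and large $N$, the matrix $\tilde W_i(\gamma)$ is within $C(e'^{1/3}+N^{-3/8})$, in $\|\cdot\|_T$, of the matrix with rows $w_{it}^\perp(\gamma)'$. This gives $\chi_i=1$ for large $\kappa$. Since $Ew^\perp_{it}(\gamma)=0$, it also makes the first three matrices small.

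For the fourth, delete the entries of $\Sigma_i$ beyond lag $M$. This costs at most $\sum_{|l|>M}\bar c_l$ in operator norm. The remaining lagged moments are controlled as above. Their boundary terms have empirical mass at most $M/T$, so by the coupling they contribute $O(e'^2+\sqrt{M/T})$. The fifth matrix is $O(e')$ by (8).

Thus, for each $e>0$, there are $M$ and $e'$ with the following property for large $N,T$. On $\mathcal E\cap\{\mathsf d_{iM}\le e'\}$, we have $\chi_i=1$ and all five norms are at most $e$.

*Step 3: construction.* Set $\eta_i=\min(1,e+\mathsf d_{iM}/e')$. Let $e\to0$ so slowly that the preceding property holds, $e\ge N^{-1/4}$, $\max_iE\eta_i\to0$ and $(M+2)/(Te'^2)\to0$. This proves (a).

Let $\eta_i^{(t)}$ be $\eta_i$ with $\psi_{it}$ set to zero. That change moves $\mathsf d_{iM}$ by at most $C\{(M+2)/T\}^{1/2}\|\psi_{it}\|$, so $|\eta_i-\eta_i^{(t)}|\le o(1)\|\psi_{it}\|$. By (5),

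$$E_t(\pi_tY_t\eta_i)\le C|I|\pi_t(\eta_i^{(t)}+o(1)).$$

Averaging over $t$ and conditioning on $\mathcal H$ defines $\varrho_i$. Cauchy–Schwarz gives $E\varrho_i=o(1)$, which proves (b).

For (c), take $\mathcal M_i(I)=T^{-1}\sum_t(1-E_t)[w_{it}w_{it}'\mathbb I\{q_{it}\in I\}]$. Its summands are uncorrelated over $(i,t)$, with second moments at most $C|I|$ by (5). The remaining term is handled by (8), the bound on the fifth matrix, and $1+\|x_{it}^-\|^2\le C\pi_t$. When $\eta_i=1$, that matrix is $O(\Lambda_i)$ directly. ∎

### A.3 Expansion of the criterion

Let $\mathbf U=(\bar\xi_2,J\bar\xi_2)$ and $\check Z_i=(\iota,X_i,F,\bar\xi_1)$. Define

$$b_i(I)=T^{-1/2}\sup_{I'\subset I}\|W_i(I')'\mathbf U\|,\qquad b_i=b_i(\mathbb R)+T^{-1/2}\|\check Z_i'\mathbf U\|,$$

where the supremum is over intervals. Since $\mathbf U$ is independent of $\mathcal F$, (W) and (M) give

$$E(b_i(I)^4\mid\mathcal F)\le CN^{-2}\|W_i(I)\|_T^4,\qquad E(b_i^4\mid\mathcal F)\le CN^{-2}\|\check Z_i\|_T^4. \tag{9}$$

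In particular, $Eb_i(I_h)^2\le Ch/N$ and $Eb_i^4\le C/N^2$. From now on, write $\mu_i=\mu_i(I_h)$ and $\bar\mu_i=\min(1,\mu_i)$.

**Lemma 3.** *On $\mathcal E$, for $\gamma\in I_h$ and $I\subset\Gamma$, and with $i$ suppressed:*

*(a) $\|A(I)\|\le C\|W(I)\|_T$, $\ \|A(I)g\|\le C\|d\|\|W(I)\|_T$, and $\|A(I)u\|\le C\chi\{b(I)+b\|W(I)\|_T\}$.*

*(b) $\chi\Delta P=T^{-1/2}(\Delta W\ell'+\ell\Delta W')+O(\bar\mu)$, and $\Delta Ag=\Delta W\delta+O(\|d\|(\bar\mu+\eta\sqrt\mu))$.*

*(c) $g'\Delta Ag=-\|\Delta W\delta\|^2+O(\|d\|^2\mu(\bar\mu+\eta))$.*

*(d) $g'\Delta Au=\delta'\Delta W'u+O(\|d\|\{\bar\mu b+\eta b(I_h)\})$, and $u'\Delta Au=O(b\,b(I_h)+\bar\mu b^2)$.*

*Proof.* If $\chi=0$, then $A=0$, $\ell=0$ and $\eta=1$, and the claims are immediate. Let $\chi=1$.

Call a $T$-rowed matrix $Y$ *regular* if $\|Y\|_T\le C$ and its $t$-th row is $O(\omega_t)$. The matrices $W(\gamma)$, $Z_1$, $Z_2$, $\tilde W(\gamma)$ and their reversals are regular. So is $Q/\eta$, where $Q=(Z_1-Z_2)\Phi^0$, because $\eta\ge N^{-1/4}$. Lemma 1 gives $T^{-1}\Delta W'Y=O(\bar\mu)$ for regular $Y$. It follows that

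$$\Delta\Phi,\quad T^{-1}\Delta\tilde W'Y,\quad \Delta\hat\Omega,\quad \Delta(\hat\Omega^{-1}),\quad \|\Delta\tilde W-\Delta W\|_T,\quad \|\Delta\tilde W\|_T^2\quad\text{are all }O(\bar\mu). \tag{10}$$

For a vector $v$, let $z_v(\gamma)=T^{-1/2}\tilde W(\gamma)'v$. Since $\tilde W(\gamma)'Z_2=0$, we have $\tilde W(\gamma)'g=\tilde W(\gamma)'(\tilde W^0+Q)\delta$. Together with (10) and Lemma 2(a), this gives

$$\ell'g=(\hat\Omega^0)^{-1}z_g^0=d+O(\eta\|d\|),\qquad z_{Jg}(\gamma)=O(\eta\|d\|),\qquad \Delta z_g,\ \Delta z_{Jg}=O(\bar\mu\|d\|). \tag{11}$$

For $v\in\{u,Ju\}$ we have $T^{-1/2}Z_1'v=O(b)$, and so

$$z_v(\gamma)=O(b),\qquad z_v(I)=O(b(I)+b\|W(I)\|_T),\qquad \Delta z_v=T^{-1/2}\Delta W'v+O(\bar\mu b). \tag{12}$$

The increments of $T^{-1/2}\tilde W$ and $\hat\Omega^{-1}$ over $I$ are $O(\|W(I)\|_T)$. Since $P=T^{-1}\tilde W\hat\Omega^{-1}\tilde W'$ and $\|g\|\le C\|d\|$, part (a) follows from this and (12). Expanding the same formula with (10) gives the first claim in (b). Multiplying that expansion by $g$ and by $Jg$ and using (11) gives the second.

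For any vectors $v,\tilde v$, the identity $v'P\tilde v=z_v'\hat\Omega^{-1}z_{\tilde v}$ yields

$$v'\Delta P\tilde v=z_v^{0\prime}(\hat\Omega^0)^{-1}\Delta z_{\tilde v}+O\big((\|\Delta z_v\|+\bar\mu\|z_v^0\|)\|z_{\tilde v}(\gamma)\|\big). \tag{13}$$

Applying (13) to $(g,u)$, $(Jg,Ju)$, $(u,u)$ and $(Ju,Ju)$ proves (d).

For (c), write

$$g'\Delta Ag=\delta'\tilde W^{0\prime}\Delta P\,\tilde W^0\delta+\delta'(2\tilde W^0+Q)'\Delta P\,Q\delta-g'J\Delta PJg.$$

By (10), (11) and (13), the last two terms are $O(\|d\|^2\eta\bar\mu)$. Since $P^0\tilde W^0=\tilde W^0$ and $P(\gamma)\tilde W(\gamma)=\tilde W(\gamma)$, the first term equals

$$-\|\Delta\tilde W\delta\|^2+\|P(\gamma)\Delta\tilde W\delta\|^2=-\|\Delta W\delta\|^2+O(\|d\|^2\bar\mu^2).$$

The last step uses $\Delta\tilde W=\Delta W-Z_1\Delta\Phi$ and (10). ∎

**Lemma 4.** *Under Assumptions 1–5:*

*(a) $\sup_\Gamma|\mathcal S(\gamma)+\sum_id_i'R_i(\gamma)d_i|=o_p(S)$.*

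*(b) There are $\Theta_1=o_p(1)$ and $\Theta_2=O_p(1)$, not depending on $h$, such that on $\mathcal E$, for every integer $k\ge1$,*

$$\sup_{I_h}\big|\mathcal S(\gamma)+\mathcal D|\gamma-\gamma^0|\big|\le Sh(C/k+\Theta_1+h\Theta_2)+\Theta_3(h,k),\qquad E\Theta_3(h,k)\le C\bar\delta\sqrt{kSh}.$$

*(c) $E(\mathbb I_{\mathcal E}\sup_{I_h}|\mathcal N|)\le C\sqrt{(S+n)h}$.*

*(d) $E(\mathbb I_{\mathcal E}\sup_{I_h}|\mathcal R|)\le C\sqrt h+C\sqrt{Sh}\,(\sqrt h+o(1))$.*

*Proof.* (a) By Lemma 2(a), the error on $\mathcal E$ is $O(\sum_i\eta_i\|d_i\|^2)$. This includes units with $\eta_i=1$, since both of their terms are $O(\|d_i\|^2)$.

(b) The function $\sum_i\|\Delta W_i\delta_i\|^2$ is monotone on each side of $\gamma^0$. Divide each half of $I_h$ into $k$ equal cells, apply Lemma 2(c) to the cells, and use monotonicity between their endpoints. The distance of this function from $\mathcal D|\gamma-\gamma^0|$ is then at most

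$$\frac{\mathcal Dh}{k}+Ch\sum_i\|d_i\|^2\Lambda_i(\eta_i+h)+\sum_{\text{cells }I}\Big|\sum_id_i'\mathcal M_i(I)d_i\Big|.$$

We have $\mathcal D\le CS$, $E\Lambda_i\eta_i=o(1)$ and $\sum_i\|d_i\|^4\le T\bar\delta^2S$. So this bound has the required form.

It remains to sum the error in Lemma 3(c). Let $\mu_i^+=(\mu_i-2h\Lambda_i)_+$, which is at most $\min(\mu_i,|\tilde\mu_i(I_h)|)$. Then

$$\mu_i(\bar\mu_i+\eta_i)\le C(h^2\Lambda_i^2+h\Lambda_i\eta_i+r_i),\qquad r_i=\mu_i^+\{\min(1,\mu_i^+)+\eta_i\}.$$

The first two terms are absorbed by $\Theta_2$ and $\Theta_1$. By Lemmas 1 and 2(b), $E(r_i\mid\mathcal H)\le2h(\Lambda_0/T+\varrho_i)$, which is also absorbed by $\Theta_1$. Within a fold the $r_i$ are independent given $\mathcal H$, and $Er_i^2\le Ch/T$. Hence $\sum_i\|d_i\|^2\{r_i-E(r_i\mid\mathcal H)\}$ has second moment at most $C\bar\delta^2Sh$. Its absolute value is absorbed by $\Theta_3$.

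(c) By (4), $\mathcal N$ is centred given $\mathcal X$. Put $\nu(I)=\sum_i(1+\|d_i\|^2)\mu_i(I)$. On $\mathcal E$, Lemma 3(a), (W) and (M) give

$$E\Big(\sup_{I'\subset I}|\mathcal N(I')|^p\ \Big|\ \mathcal X\Big)\le C\nu(I)^{p/2}. \tag{14}$$

Now use (7) and Jensen's inequality.

(d) By (7), (9) and Cauchy–Schwarz, the error terms in Lemma 3(d) have total expectation at most

$$C\frac nN\sqrt h+C\sum_i\|d_i\|\sqrt{h/N}\,(\sqrt h+o(1)).$$

This is within the claimed bound because $\sum_i\|d_i\|\le\sqrt{nS}$ and $n\le N$.

The leading term in Lemma 3(d) satisfies $|\sum_i\delta_i'W_i(I)'u_i|\le C\|\sum_i\lambda_i\delta_i'W_i(I)'\bar\xi_2\|$. Given $\mathcal F$, the fourth moment of the right side is at most $C\nu_1(I)^2$, where

$$\nu_1(I)=N^{-1}\sum_t\Big(\sum_i\|\delta_i\|\|w_{it}\|\mathbb I\{q_{it}\in I\}\Big)^2.$$

This function is superadditive. By (5) and the independence of the units given $f$, we have $E\nu_1(I_h)\le CSh(N^{-1}+h)$. So (M) bounds this term as claimed.

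Finally, $\|\check Z_i\|_T\le C$ on $\mathcal E\cap\{\chi_i=1\}$. By Lemma 3(a) and (9), $\mathbb I_{\mathcal E}\|A_i(I)u_i\|$ has $L^4$ norm at most $CN^{-1/2}\|W_i(I)\|_T$ given $\mathcal F$. Applying (W) given $\mathcal X$, and then Minkowski's inequality, yields

$$E\Big(\mathbb I_{\mathcal E}\Big|\sum_i\varepsilon_i'A_i(I)u_i\Big|^4\ \Big|\ \mathcal F\Big)\le C\Big(N^{-1}\sum_i\|W_i(I)\|_T^2\Big)^2.$$

By (M), this term contributes at most $C\sqrt{nh/N}\le C\sqrt h$. ∎

### A.4 Proof of Theorem 1

By its definition as a residual variance and by (8),

$$R_i(\gamma)\le E(T^{-1}\Delta W_i'\Delta W_i)=|\gamma-\gamma^0|D_i+O(|\gamma-\gamma^0|^2).$$

Assumption 5 iii) therefore gives $\mathcal D\ge cS$.

Lemma 4(a), (c) and (d), with $h=|\Gamma|$, show that

$$\sup_\Gamma\Big|\Delta L+\sum_id_i'R_i(\gamma)d_i\Big|=o_p(S)+O_p(\sqrt{S+n})=o_p(S). \tag{15}$$

Hence $\hat\gamma$ is consistent.

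Fix $k$ so large that $C/k\le\mathcal D/(8S)$ in Lemma 4(b). For a small fixed $h^*$, the event

$$\mathcal E\cap\{\hat\gamma\in I_{h^*/2}\}\cap\{\Theta_1+h^*\Theta_2\le\mathcal D/(8S)\}$$

eventually has probability as close to one as desired. On this event, the inequalities $h/2<|\hat\gamma-\gamma^0|\le h$ and $L(\hat\gamma)\ge L(\gamma^0)$ imply

$$\Theta_3(h,k)+\sup_{I_h}|\mathcal N|+\sup_{I_h}|\mathcal R|\ge\mathcal Dh/4.$$

By Markov's inequality, this occurs on $\mathcal E$ with probability at most $C\sqrt{(S+n)h}/(Sh)=C\sqrt{\rho/h}$. Summing over $h=2^jM\rho\le h^*$, $j\ge1$, gives at most $C/\sqrt M$. Letting $M\to\infty$ completes the proof. ∎

### A.5 Proof of Theorem 2

Draw the signs independently and uniformly, and condition on $\mathcal X$. The outcome of each unit then has a density of the form

$$p_g(y)=(2\pi)^{-T/2}e^{-(\|y\|^2+\|g\|^2)/2}\cosh(g'y).$$

The score in direction $v$ is $v'y\tanh(g'y)-v'g$. Its variance is at most $\|v\|^2$, the information when the sign is observed. For $\|g\|\le1$ it is also at most $E[(v'y)^2(g'y)^2]\le C\|v\|^2\|g\|^2$. Integrating the derivative of $\sqrt{p_g}$ along a segment gives

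$$\int(\sqrt{p_g}-\sqrt{p_{\tilde g}})^2\le C\|g-\tilde g\|^2\min\{1,\max(\|g\|^2,\|\tilde g\|^2)\}.$$

Let $I$ be the interval between $\gamma_1$ and $\gamma_2$. For the signals of unit $i$ under these two thresholds, $\|g-\tilde g\|^2\le(S/n)\|W_i(I)\|_T^2$. Both squared norms are at most $(S/n)\|W_i(\mathbb R)\|_T^2$. By (5),

$$E\big[\|W_i(I)\|_T^2(1+\|W_i(\mathbb R)\|_T^2)\big]\le Ch.$$

Squared Hellinger distance is subadditive over independent units, and the design has the same law under both thresholds. The squared Hellinger distance between the two joint laws is thus at most

$$ChS\min(1,S/n)\le2Ch/\rho\le2Cc_0.$$

For small $c_0$, their total variation distance is at most $1/2$. The events $\{|\check\gamma-\gamma_j|<h/2\}$, $j=1,2$, are disjoint, so the two error probabilities sum to at least $1/2$. The maximum over signs is at least the average. ∎

### A.6 Proof of Theorem 3

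By Assumption 6, $\mathcal V\asymp S+n$. Put $h_0=\mathcal V/\mathcal D^2\asymp\rho$ and $\tau=\mathcal V/\mathcal D$. Then

$$\tau\ge c,\qquad \mathcal Dh_0=\tau,\qquad \mathcal Vh_0=\tau^2,\qquad \frac{h_0}{T}\sum_i(1+\|d_i\|^2)^2\le C(\bar\delta^2+T^{-1})\tau^2=o(\tau^4). \tag{16}$$

Fix $M$ and take $h=Mh_0$. Apply Lemma 4(b) and (d), letting $k\to\infty$ after the sample size. Uniformly for $|s|\le M$, this gives

$$\{L(\gamma^0+h_0s)-L(\gamma^0)\}/\tau=-|s|+\mathcal N(\gamma^0+h_0s)/\tau+o_p(1).$$

We show that the process $\mathcal N(\gamma^0+h_0s)/\tau$ converges weakly to $2B(s)$. We work on $\mathcal E$.

*Step 1: tightness.* If $|I|=eh_0$, then Lemma 1 and (16) show that $\nu(I)/\tau^2$ has $L^2$ norm at most $Ce+o(1)$. Cover $I_h$ by $O(1/e)$ such intervals. By (14) and $p\le4$, the largest oscillation of $\mathcal N/\tau$ over them has $p$-th moment at most $Ce^{p/2-1}+o(1)$. Since $p>2$, this proves asymptotic equicontinuity.

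*Step 2: linearization.* Take disjoint intervals $I^1,\dots,I^k\subset I_h$ whose endpoints are fixed on the $s$ scale, and constants $c_1,\dots,c_k$. Put $H_i=T^{-1/2}\sum_jc_jW_i(I^j)$ and

$$\mathcal Z_i=d_i'H_i'\varepsilon_i+\varepsilon_i'(H_i\ell_i'-JH_i\ell_i'J)\varepsilon_i.$$

The difference $\sum_jc_j\mathcal N(I^j)-2\sum_i\mathcal Z_i$ is centred given $\mathcal X$. By Lemma 3(b) and (W), its conditional variance is at most $C\sum_i(1+\|d_i\|^2)(\mu_i^2+\eta_i\mu_i)$. This is $o_p(\tau^2)$ by (7) and Lemma 2(b).

*Step 3: the variance.* Drop $i$ and write $\varepsilon=\Upsilon\varsigma$, where $\Upsilon$ is the moving average operator. Let $\mathbf a,\tilde{\mathbf a}$ be columns of $\Upsilon'H$ or $\Upsilon'JH$. Let $\mathbf b,\tilde{\mathbf b}$ be columns of $\Upsilon'\ell$ or $\Upsilon'J\ell$. Given $\mathcal X$,

$$\operatorname{Cov}(\mathbf a'\varsigma\,\mathbf b'\varsigma,\ \tilde{\mathbf a}'\varsigma\,\tilde{\mathbf b}'\varsigma)=\mathbf a'\tilde{\mathbf a}\,\mathbf b'\tilde{\mathbf b}+\mathbf a'\tilde{\mathbf b}\,\mathbf b'\tilde{\mathbf a}+(E\varsigma_0^4-3)\sum_j\mathbf a_j\mathbf b_j\tilde{\mathbf a}_j\tilde{\mathbf b}_j,$$

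$$\operatorname{Cov}(\mathbf a'\varsigma\,\mathbf b'\varsigma,\ \tilde{\mathbf a}'\varsigma)=E\varsigma_0^3\sum_j\mathbf a_j\mathbf b_j\tilde{\mathbf a}_j.$$

We have $\|\mathbf a\|^2\le C\mu$. Since $\omega_s=\omega_{s^*}$, Lemma 1 also gives

$$\sum_j|\mathbf a_j\mathbf b_j|\le CT^{-1}\sum_{t,s}\bar c_{t-s}\omega_t\omega_s\mathbb I\{q_t\in I_h\}\le C\mu.$$

Using $J\Sigma J=\Sigma$, we obtain

$$\operatorname{Var}(\mathcal Z\mid\mathcal X)=\operatorname{tr}\{H'\Sigma H(dd'+2\ell'\Sigma\ell)\}+O(\|H'\Sigma JH\|+\mu^2+\|d\|\mu^{3/2}).$$

By (6), $E\|H'\Sigma H-\sigma^2H'H\|\le Ch^2$. By (5), (6) and $\sum_t\bar c_{t-t^*}\le C$, we have $E\|H'\Sigma JH\|\le C(h^2+h/T)$. Replacing $\ell'\Sigma\ell$ by $\Psi$ costs $O(\eta\mu)$. The expectations of $\eta\mu$, $\mu^2$ and $\mu^{3/2}$ are all $o(h)$. Therefore

$$\sum_i\operatorname{Var}(\mathcal Z_i\mid\mathcal X)=\sum_i\sigma_i^2\operatorname{tr}\{H_i'H_i(d_id_i'+2\Psi_i)\}+o_p(\tau^2)=\mathcal V\sum_jc_j^2|I^j|+o_p(\tau^2),$$

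where the last step uses Lemma 2(c) and (16). After division by $\tau^2$, this is the Brownian variance.

*Step 4: normality.* Call a unit *large* if $\|d_i\|^2>\sqrt{S+n}$. There are at most $\sqrt{S+n}$ large units. The quadratic parts of their $\mathcal Z_i$ have total conditional variance $O_p(h_0\sqrt{S+n})=o_p(\tau^2)$, and we discard them.

What remains is a sum of conditionally independent centred terms. These are the $\mathcal Z_i$ of the other units, and the individual terms $(\Upsilon_i'H_id_i)_j\varsigma_{ij}$ of the large units. By (W), their squared conditional $L^p$ norms sum to $O_p(\tau^2)$. For Lyapunov's condition it suffices that the largest of these norms is $o_p(\tau)$.

For units that are not large, the squared norm is $O((1+\|d_i\|^2)\mu_i)$. By (7) and (16), the sum over these units satisfies

$$\sum_iE(1+\|d_i\|^2)^2\mu_i^2\le C(S+n)^{3/2}h^2+o(\tau^4)=o(\tau^4).$$

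For large units, the norm is at most $C\max_t\|\delta_i\|\|w_{it}\|\mathbb I\{q_{it}\in I_h\}$, and

$$\sum_{i,t}E\|\delta_i\|^4\|w_{it}\|^4\mathbb I\{q_{it}\in I_h\}\le C\bar\delta^2Sh=o(\tau^4).$$

Lyapunov's theorem therefore applies conditionally, in probability. Together with Step 1, it shows that the localized criterion converges weakly to $2B(s)-|s|$ on compact sets.

This limit is continuous with an almost surely unique maximizer, and $(\hat\gamma-\gamma^0)/h_0$ is tight by Theorem 1. These are the hypotheses of the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2), which gives the first claim. The second follows from tightness and continuous mapping of the supremum. ∎

### A.7 Proof of Theorem 4

By (15) and Assumption 5, $\hat S\asymp S$ with probability tending to one, and so $\hat h\asymp\sqrt\rho$. For $h=C\sqrt\rho$ we have $h\to0$ and $\rho/h\to0$. Lemma 4 then gives

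$$\sup_{I_h}\big|\Delta L+\mathcal D|\gamma-\gamma^0|\big|=o_p(Sh).$$

Since $\hat\gamma-\gamma^0=o_p(h)$, it follows that $\hat{\mathcal D}/\mathcal D\xrightarrow{p}1$.

For $\hat{\mathcal V}$, keep this $h$ and work on $\mathcal E$ with units having $\chi_i=1$. Since $\mathbb P(\hat\gamma\in I_h)\to1$, we may bound each error by its supremum over values of $\hat\gamma$ in $I_h$.

By (10)–(12), (W) and (M), the suprema of $\|\hat d_i-d_i-\ell_i'\varepsilon_i\|$ and $\|\hat d_i^*-\ell_i'J\varepsilon_i\|$ have $L^4$ norms at most $C(1+\|d_i\|)e_i$ given $\mathcal X$. Here $e_i=\eta_i+\bar\mu_i^{1/2}+b_i$, and $Ee_i^4=o(1)$.

Next, $|\hat\sigma_i-\|\varepsilon_i\|_T|$ is at most $\|g_i\|_T+\|u_i\|_T$ plus the $\|\cdot\|_T$ norm of a fixed-rank projection of $\varepsilon_i$. Since $\bar\delta\to0$, (W) shows that $\hat\sigma_i^2-\sigma_i^2$ has conditional $L^2$ norm $o(1)$.

Finally, Lemma 2(c) gives

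$$\|\hat D_i-D_i\|\le\vartheta_i:=C\Lambda_i(\eta_i+h+T^{-1/4})+CT^{1/4}\max_{\text{cells }I}\|\mathcal M_i(I)\|.$$

The squared maximum has expectation at most $C/T$. Thus $E\vartheta_i=o(1)$ and $E\vartheta_i^2\le C$.

Compare $\hat{\mathcal V}$ with

$$\mathcal V^*=\sum_i\chi_i\sigma_i^2\left\{(d_i+\ell_i'\varepsilon_i)'D_i(d_i+\ell_i'\varepsilon_i)+\varepsilon_i'J\ell_iD_i\ell_i'J\varepsilon_i\right\}.$$

By Hölder's inequality, the absolute difference for unit $i$ has conditional mean at most

$$C(1+\|d_i\|^2)\{\vartheta_i+(1+\vartheta_i)(o(1)+e_i+e_i^2)\}.$$

Hence $\hat{\mathcal V}-\mathcal V^*=o_p(S+n)$. Given $\mathcal X$, the mean of $\mathcal V^*$ is $\mathcal V+O(\sum_i\eta_i(1+\|d_i\|^2))$ and its variance is $O(S+n)$. So $\hat{\mathcal V}/\mathcal V\xrightarrow{p}1$. The coverage statement follows from Theorem 3. ∎

### A.8 Proof of Proposition 1

The function $R_i(\gamma)$ is continuous and positive for $\gamma\ne\gamma^0$. Near $\gamma^0$ it equals $D_i|\gamma-\gamma^0|+O(|\gamma-\gamma^0|^2)$ with $D_i>0$. This gives Assumption 5 iii), and the other conditions are immediate.

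Least squares maximizes $N^{-1}\sum_i\|P_i^{\rm LS}(\gamma)(g_i+\varepsilon_i)\|^2$. Here $P_i^{\rm LS}(\gamma)$ projects on the residual from regressing $W_i(\gamma)$ on $X_i$ and the full-sample average $\bar X$. Since $E(f_t\mid x_{it})$ is linear, the population residual is

$$v_t(\gamma)=x_t\{\mathbb I(x_t\le\gamma)-c(\gamma)\},\qquad c(\gamma)=E[x_t^2\mathbb I(x_t\le\gamma)].$$

Put $k(\gamma)=E(v_0v_1)/E(v_0^2)$. We claim that the criterion converges uniformly in probability to $5/4+k(\gamma)$.

Fix a small $e>0$. Call a unit *atypical* if, for some $\gamma\in\Gamma$, a sample second moment of $(x_t,f_t,x_t\mathbb I\{x_t\le\gamma\})$ at lag zero or one is more than $e$ from its population value. Finite bracketing, geometric mixing and Chebyshev's inequality bound the probability of this by $C_e/T$. The projection $P_i^{\rm LS}(\gamma)$ has rank at most one and takes at most $T+1$ values. Gaussianity therefore gives $E(\sup_\gamma\|P_i^{\rm LS}\varepsilon_i\|^2\mid\mathcal X)\le C\log T$. So the errors of atypical units contribute $o_p(1)$.

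For the other units, when $\|\bar X-F\|_T\le e$,

$$\operatorname{tr}(P_i^{\rm LS}(\gamma)\Sigma_i)=5/4+k(\gamma)+O(e),\qquad \|P_i^{\rm LS}(I)\|\le C\|W_i(I)\|_T.$$

By (W) and (M), the average of their centred quadratic forms is uniformly $O_p(N^{-1/2})$. Also $N^{-1}\sum_i\|g_i\|^2=O_p(T^{1-2\alpha})=o_p(1)$, so the signal is negligible by Cauchy–Schwarz. This proves the claim.

The function $k$ is real analytic on $\mathbb R$, and $k(0)=E|x_0x_1|>0$. Moreover,

$$k(\gamma)=\frac{E[x_0x_1\mathbb I\{x_0\le\gamma,\ x_1\le\gamma\}]-c(\gamma)^2/2}{c(\gamma)\{1-c(\gamma)\}}.$$

For $\gamma<0$, the expectation lies between $0$ and $E[z^2\mathbb I\{z\le\gamma\}]$, where $z=(x_0+x_1)/2\sim N(0,3/4)$. This is $o(c(\gamma))$ as $\gamma\to-\infty$, so $k(\gamma)\to0$. Hence $k$ is not constant and has finitely many maximizers on $\Gamma$. The least squares estimator approaches this set, which does not depend on $\gamma^0$. ∎

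### A.9 Proof of Theorem 5

On $\mathcal E$ we have $1-\chi_i\le\eta_i$, so $n^{-1}\sum_i\chi_i\xrightarrow{p}1$.

For a retained unit, the matrix $T^{-1}(Z_{i1},W_i(\gamma))'(Z_{i2},W_i(\gamma))$ has Schur complement $T^{-1}\tilde W_i'W_i=\hat\Omega_i+O(N^{-3/8})$. Its inverse $K_i(\gamma)$ is therefore bounded, with increments $O(\|W_i(I)\|_T)$. The error $\tilde\theta_i-\theta_i$ is a subvector of

$$K_i(\gamma)\,T^{-1}(Z_{i1},W_i(\gamma))'(\varepsilon_i+u_i-\Delta W_i\delta_i),$$

evaluated at $\gamma=\hat\gamma$.

Average this expression over the retained units. By (W) and (M), the part involving $\varepsilon_i$ is $O_p((nT)^{-1/2})$ uniformly in $\gamma$. The part involving $u_i$ is of order $T^{-1/2}n^{-1}\sum_ib_i=O_p((NT)^{-1/2})$. When $\hat\gamma\in I_{M\rho}$, the last part is of order

$$n^{-1}\sum_i\|\delta_i\|\mu_i(I_{M\rho})=O_p\big(\rho\sqrt{S/(nT)}\big).$$

Theorem 1 now gives part i).

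In part ii), $S\asymp NT^{1-2\alpha}$ with probability tending to one, so $\rho\sqrt S\to0$. Part i) then gives $\sqrt NT^\alpha(\tilde\theta-\bar\theta)=o_p(1)$. The $\chi_i$ are independent of the coefficients. The central limit theorem for $\bar\theta$, applied conditionally on the $\chi_i$, completes the proof. ∎
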